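# Sharp Concentration of Stationary Measures for Stochastic Approximations of Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roth and Sandholm proved that the stationary measures of a constant step size stochastic approximation of a differential inclusion accumulate only at semi-invariant measures. We first give a nonasymptotic version of this theorem under the same hypotheses. For sub-Gaussian noise, we then determine exactly which pairs of a weak limit and a large deviations rate function can occur. The rate functions are those that solve a Hamilton–Jacobi inclusion and admit no one-way cut. The smallest of them is the optimal exponent of concentration. We give a formula for it, and show that its zero set is the chain recurrent set. We assume neither continuity of the drift, nor nondegeneracy of the noise, nor finitely many recurrent classes. As an application, we obtain exponential concentration of best response processes near Nash equilibria.

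## 1. Introduction

The long run behavior of a stochastic approximation process with constant step size $\varepsilon$ is recorded in its stationary measures $\mu^\varepsilon$. When the mean dynamic is Lipschitz, Benaïm (1998) showed that these measures concentrate on its Birkhoff center as $\varepsilon\to0$; see also Fort and Pagès (1999). Models with exact optimization lead instead to differential inclusions, which were studied for decreasing step sizes by Benaïm et al. (2005) and Faure and Roth (2013). For constant step sizes, the basic result is due to Roth and Sandholm (2013), henceforth RS: every weak limit of the $\mu^\varepsilon$ is semi-invariant, and so is carried by the Birkhoff center.

Later work has enlarged the class of processes. Bianchi et al. (2019) allow noncompact state spaces, Bianchi et al. (2022) treat nonsmooth stochastic gradient descent, and Attali (2026) excludes unstable equilibria under Lyapunov and nondegeneracy conditions. These results concern weak limits, and do not say how much mass remains in the regions that the limit ignores.

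Large deviations theory answers this question under stronger assumptions. With regular drift, nondegenerate noise, and finitely many recurrent classes, the rate function of $\mu^\varepsilon$ is given by the tree formula of Freidlin and Wentzell (2012). For related results in discrete time, see Kifer (1988), Sandholm and Staudigl (2018), and Azizian et al. (2024); for the Hamilton–Jacobi interpretation, see Gao and Han (2026). Closest to our work is Puhalskii (2021), who identifies the rate function by balancing fluxes across cuts. He assumes a full sample path large deviations principle, local controllability, and a locally finite set of equilibria. None of these need hold in the model of RS. For discontinuous or degenerate dynamics, the general tools are one-sided: sample path upper bounds (Dupuis et al. (1991)), and estimates based on a given Lyapunov function (Hajek (1982)).

We prove three results for an arbitrary upper semicontinuous inclusion on a compact convex set. Theorem 3.1 approximates $\mu^\varepsilon$, at fixed $\varepsilon$, by a mixture of periodic orbits of a slightly enlarged inclusion. It implies the theorem of RS. Theorem 3.4, our main result, characterizes all possible joint weak and large deviations limits of $\mu^\varepsilon$ under the sub-Gaussian condition of RS. Theorem 3.6 identifies the best exponential bound valid for all such processes. To our knowledge, the last two results are new even for smooth vector fields.

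The necessity half of Theorem 3.4 combines exponential test functions, as in Feng and Kurtz (2006), with the flux balance idea. The harder half is sufficiency, which requires building a Markov chain with a prescribed rate function. That state-dependent noise can be designed to select a weak limit was shown by Bergin and Lipman (1996) for finite chains, and Huang et al. (2018) use it to stabilize attractors of diffusions. Our construction uses two freedoms in the model of RS: the noise may degenerate, and the drift may have a vanishing bias. Sharpness always refers to this class, and a particular process may concentrate faster.

Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to games. Proofs are collected in Section 5.

## 2. Definitions

### 2.1 Differential inclusions

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior. Let $V\colon X\rightrightarrows\mathbb R^n$ have a compact graph and nonempty convex values, with $V(x)$ contained in the tangent cone of $X$ at $x$. The set $S_\Phi$ of solutions $\mathbf z\colon\mathbb R_+\to X$ of
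$$\dot x\in V(x)\tag{DI}$$
is nonempty, and is compact for locally uniform convergence. A probability measure on $X$ is *semi-invariant* if it is the time 0 marginal of a shift-invariant probability measure on $S_\Phi$.

Write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $N_\delta(A)$ for the open $\delta$-neighborhood of $A$. Put $\kappa=1+\max\{|v|:x\in X,\ v\in V(x)\}$. For $y\in\mathbb R^n$, let
$$V^\delta(y)=\{u:\ |x-y|<\delta\text{ and }|u-v|<\delta\text{ for some }x\in X,\ v\in V(x)\}.$$
The graph of $V^\delta$ is open. We use the standard *closure property* (Aubin and Cellina (1984, Section 1.4)): if $\delta_j\to0$ and $\dot{\mathbf z}_j\in V^{\delta_j}(\mathbf z_j)$, then a subsequence of the $\mathbf z_j$ converges locally uniformly to an element of $S_\Phi$.

**Definition 2.1.** There is a *$\delta$-segment* from $y$ to $z$ of duration $t>0$ if $(z-y)/t\in V^\delta(w)$ for all $w\in[y,z]$. A *$\delta$-cycle* is a periodic path made of finitely many $\delta$-segments. Its *occupation measure* gives the fraction of time it spends in each set. The *chain recurrent set* $CR$ consists of the points that lie on a $\delta$-cycle for every $\delta>0$.

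This is a polygonal version of the notion of Conley (1978). Translating a $\delta$-cycle by a vector $e$ gives a $(\delta+|e|)$-cycle. Hence any limit of points on $\delta_j$-cycles with $\delta_j\to0$ belongs to $CR$. It follows that $CR$ is compact, and that each neighborhood of $CR$ contains all $\delta$-cycles once $\delta$ is small.

### 2.2 Stochastic approximation processes with constant step size

**Definition 2.2.** A *stationary family* assigns to each $\varepsilon$ in a subset of $(0,1]$ accumulating at 0 an $X$-valued process $\{\mathbf X^\varepsilon_k\}_{k\ge0}$ whose terms have a common law $\mu^\varepsilon$, and which satisfies
$$\mathbf X^\varepsilon_{k+1}=\mathbf X^\varepsilon_k+\varepsilon(\mathbf b^\varepsilon_k+\mathbf U^\varepsilon_{k+1}),\qquad \mathbf b^\varepsilon_k\in V^{\delta_\varepsilon}(\mathbf X^\varepsilon_k).$$
We require that $\delta_\varepsilon\to0$, and that for every $\alpha>0$,
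$$p_\varepsilon(\alpha):=\mathbb P\Big(\max_{k\le1/\varepsilon}\Big|\varepsilon\sum_{i=1}^k\mathbf U^\varepsilon_i\Big|>\alpha\Big)\to0 .$$
For $\Gamma>0$, the family is *$\Gamma$-sub-Gaussian* if $\mathbf X^\varepsilon$ and $\mathbf U^\varepsilon$ are adapted to a filtration for which
$$\mathbb E\big(e^{\langle\theta,\mathbf U^\varepsilon_{k+1}\rangle}\mid\mathcal F^\varepsilon_k\big)\le e^{\Gamma|\theta|^2/2}\quad\text{for all }\theta\in\mathbb R^n.\tag{1}$$
It is *finite Markov* if it is defined for all small $\varepsilon$, each $\mathbf X^\varepsilon$ is an irreducible aperiodic Markov chain on a finite subset of $X$, and $\varepsilon\mathbf b^\varepsilon_k$ is the conditional mean of its increment.

The Markov chains of RS (Theorem 3.5), started from their invariant measures, form a stationary family. RS also use values of $V$ just outside $X$ in defining $V^\delta$, which by upper semicontinuity only changes $\delta_\varepsilon$. If $X$ has empty interior, one works in its affine hull and projects $\mathbf b$ and $\mathbf U$ accordingly.

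Condition (1) is that of RS (Proposition 2.4). It makes $\mathbf U^\varepsilon$ a martingale difference sequence, and Doob's inequality gives
$$p_\varepsilon(\alpha)\le2n\exp\big(-\alpha^2/(2n\Gamma\varepsilon)\big).\tag{2}$$

### 2.3 Rate functions

A *rate function* is a lower semicontinuous $I\colon X\to[0,\infty]$ with minimum 0. We set $I=\infty$ outside $X$. If $I(x)<\infty$, then $\partial I(x)$ denotes the set of gradients $\nabla\varphi(x)$ of $C^1$ functions $\varphi$ such that $I-\varphi$ has a local minimum at $x$.

The measures $\mu^\varepsilon$ *have rate function $I$* if
$$\limsup_{\varepsilon\to0}\varepsilon\log\mu^\varepsilon(E)\le-\inf_EI,\qquad\liminf_{\varepsilon\to0}\varepsilon\log\mu^\varepsilon(O)\ge-\inf_OI$$
for all closed $E$ and open $O$ in $X$. By the theorems of Varadhan and Bryc (Dembo and Zeitouni (1998, Sections 4.3–4.4)), this is equivalent to
$$\varepsilon\log\int e^{\varphi/\varepsilon}\,d\mu^\varepsilon\to\max_X(\varphi-I)\quad\text{for all }\varphi\in C(X),\tag{3}$$
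and if the left side converges for every $\varphi$, then (3) holds for some rate function. Both sides are 1-Lipschitz in $\varphi$, so a countable dense set of $\varphi$ suffices. In particular, every sequence $\varepsilon\to0$ has a subsequence along which $\mu^\varepsilon$ has both a weak limit and a rate function.

## 3. Results

### 3.1 Approximation by Cycles

We begin with a result that needs no tail condition.

**Theorem 3.1.** *For each $\delta\in(0,1]$ there are $\alpha>0$ and $M<\infty$, depending only on $X$, $V$, and $\delta$, with the following property. For every stationary family and every $\varepsilon$ with $\max\{\varepsilon,\delta_\varepsilon\}\le\alpha$, there is a finite nonnegative combination $m$ of occupation measures of $\delta$-cycles, of total mass at most 1, such that*
$$\mu^\varepsilon(A)\le m(N_\delta(A))+Mp_\varepsilon(\alpha)\quad\text{for all Borel }A\subset X.$$

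**Corollary 3.2.** *For every stationary family:*

(i) *Each weak limit point of $\mu^\varepsilon$ as $\varepsilon\to0$ is semi-invariant.*

(ii) *If $E\subset X\setminus CR$ is compact, then $\mu^\varepsilon(E)\le Mp_\varepsilon(\alpha)$ for small $\varepsilon$, where $M$ and $\alpha$ depend only on $X$, $V$, and $E$.*

Part (i) is Theorem 3.5 of RS. Part (ii) gives $\mu^\varepsilon(E)=O(\varepsilon)$ for martingale noise with bounded second moments, and exponential decay under (1). The exponent obtained in this way is crude, and we now look for the right one.

### 3.2 Limiting Stationary Distributions and Their Rate Functions

Fix $\Gamma>0$. The next definition is the counterpart of semi-invariance on the exponential scale.

**Definition 3.3.** A *one-way cut* for a rate function $I$ is a function $f\in C^1(\mathbb R^n)$ such that, for some $a>0$ and $\ell<\infty$,

- $I\ge\ell$ on $\{|f|\le a\}$;
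- the set $Z=\{f=0\}\cap\{I=\ell\}$ is nonempty;
- $\langle\nabla f(x),v\rangle>0$ for all $x\in Z$ and $v\in V(x)$.

We call $I$ *admissible* if it satisfies the following two conditions.

(A1) Whenever $I(x)<\infty$ and $\theta\in\partial I(x)$, some $v\in V(x)$ satisfies
$$-\tfrac\Gamma2|\theta|^2\le\langle\theta,v\rangle\le0.$$

(A2) $I$ has no one-way cut.

Condition (A1) says that the Hamilton–Jacobi equation $\langle\theta,v\rangle+\frac\gamma2|\theta|^2=0$ holds for some drift $v\in V(x)$ and some variance $\gamma\in[0,\Gamma]$. Condition (A2) is global. It forbids a surface whose likeliest points are all crossed in one direction, unless likelier states lie arbitrarily close to the surface.

**Theorem 3.4.** *Let $\mu$ be a probability measure on $X$, and let $I$ be a rate function. The following are equivalent:*

(a) *For some $\Gamma$-sub-Gaussian stationary family, $\mu^\varepsilon$ converges weakly to $\mu$ and has rate function $I$.*

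(b) *The same is true for some finite Markov $\Gamma$-sub-Gaussian family.*

(c) *$\mu$ is semi-invariant, $I$ is admissible, and $I=0$ on the support of $\mu$.*

Since both limits always exist along subsequences, the theorem lists every restriction that (DI) and $\Gamma$ place on them.

### 3.3 The Optimal Exponent

To describe the smallest admissible function, we consider trying repeatedly to reach a point against the drift, and returning to the start after each failure.

**Definition 3.5.** A *$\delta$-attempt* from $y$ to $z$ with *fallback* $y'$ consists of a vector $v$, times $h,t>0$, and a closed ball $\Omega$ centered at $y$ of radius at least $h|v|+|z-y-hv|$. We require, for every $w\in\Omega$, that $v\in V^\delta(w)$ and that there be a $\delta$-segment of duration $t$ from $w$ to $y'$. The *cost* of the attempt is
$$c=\frac{|z-y-hv|^2}{2\Gamma h}.$$
Let $d_\delta\colon\mathbb R^n\times\mathbb R^n\to[0,\infty]$ be the largest function such that

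- $d_\delta(y,z)\le\max\{d_\delta(y,w),d_\delta(w,z)\}$ for all $y,w,z$;
- $d_\delta(y,z)=0$ if there is a $\delta$-segment from $y$ to $z$;
- $d_\delta(y,z)\le c+d_\delta(y',y)$ for each $\delta$-attempt as above.

A largest function exists because these conditions are preserved by pointwise suprema. It increases as $\delta$ decreases.

**Theorem 3.6.** *There is a smallest admissible function $W$, and it has the following properties.*

(i) *Every $\Gamma$-sub-Gaussian stationary family satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon\log\mu^\varepsilon(E)\le-\inf_EW\quad\text{for all closed }E\subset X,$$
*and some finite Markov $\Gamma$-sub-Gaussian family has rate function $W$.*

(ii) *$W(x)=\lim_{\delta\to0}d_\delta(x,x)$ for all $x\in X$.*

(iii) *$W(x)=0$ if and only if $x\in CR$.*

The chain recurrent set can be larger than the Birkhoff center, as happens with a homoclinic loop. Near a point in the difference, RS show that the stationary mass vanishes. The next result shows that it can vanish arbitrarily slowly.

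**Proposition 3.7.** *Let $x\in CR$ and $r(\varepsilon)\to0$. There is a finite Markov $\Gamma$-sub-Gaussian family such that every neighborhood $O$ of $x$ has $\mu^\varepsilon(O)\ge r(\varepsilon)$ for all small $\varepsilon$.*

Lyapunov functions give explicit lower bounds on $W$, in the spirit of Hajek (1982).

**Proposition 3.8.** *Let $f\in C^1(\mathbb R^n)$, and let $\beta\colon[s,t]\to(0,\infty)$ be continuous. Suppose that*
$$\langle\nabla f(x),v\rangle>\tfrac\Gamma2\,\beta(f(x))\,|\nabla f(x)|^2$$
*whenever $x\in X$, $f(x)\in[s,t]$, and $v\in V(x)$. Then $W\ge\int_s^t\beta$ on $\{f=s\}$.*

## 4. Applications to Game Theory

Let $X$ be the simplex of distributions over $n+1$ strategies, regarded as a subset of its affine hull, and let $F\colon X\to\mathbb R^{n+1}$ be a continuous population game. In a *best response process*, one of $N$ agents is drawn uniformly in each period and switches to an optimal strategy. Ties may be broken by any rule that depends on the state and on the agent's current strategy (RS, Examples 4.1 and 4.5).

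With $\varepsilon=1/N$, the drift is a selection from
$$V(x)=\operatorname*{argmax}_{y\in X}\langle y,F(x)\rangle-x .$$
The rescaled increments have norm at most $\sqrt2$, so Hoeffding's lemma gives (1) with $\Gamma=2$. The set $NE$ of Nash equilibria is the zero set of
$$\Lambda(x)=\max_{y\in X}\langle y-x,F(x)\rangle.$$

The game is *contractive* if $\langle y-x,F(y)-F(x)\rangle\le0$ for all $x,y\in X$. It is a *potential game* if the projection of $F$ on the tangent space of $X$ is the gradient of a $C^1$ function $f$. For these classes, RS (Theorems 4.11 and 4.12) show that the stationary measures $\mu^N$ concentrate near $NE$. We obtain rates.

**Theorem 4.1.** *Let $\mu^N$ be any stationary measures of any best response processes for $F$.*

(i) *Suppose that $F$ is a $C^1$ contractive game, or a potential game for which $f(NE)$ has empty interior. Then for each open $O\supset NE$ there is a $c>0$, depending only on $F$ and $O$, such that $\mu^N(X\setminus O)\le e^{-cN}$ for all large $N$.*

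(ii) *In any potential game, let $f^*(x)=\min\{f(y):y\in NE,\ f(y)\ge f(x)\}$. Then for every closed $E\subset X$,*
$$\limsup_{N\to\infty}\frac1N\log\mu^N(E)\le-\inf_{x\in E}\int_{f(x)}^{f^*(x)}\min_{y\in X:\,f(y)=u}\frac{\Lambda(y)}{|\nabla f(y)|^2}\,du .$$

The condition on $f(NE)$ holds whenever $f$ is $C^n$, by Sard's theorem applied to each face of $X$.

*Example 4.2.* In a two-strategy coordination game with mixed equilibrium $x^*\in(0,1)$, we have $V(x)=\{-x\}$ on $[0,x^*)$, $V(x^*)=[-x^*,1-x^*]$, and $V(x)=\{1-x\}$ on $(x^*,1]$. For any $\Gamma$,
$$W(x)=\begin{cases}x^2/\Gamma&\text{if }x<x^*,\\0&\text{if }x=x^*,\\(1-x)^2/\Gamma&\text{if }x>x^*.\end{cases}$$
Indeed, this function satisfies (A1) by inspection. It satisfies (A2) because the points of $Z$ would be local minimizers, and $0\in V(x)$ at each local minimizer. Proposition 3.8, with $f(x)=-x$ and $f(x)=x$, gives the matching lower bound.

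Thus the optimal exponent can be discontinuous. The function $I\equiv0$ also satisfies (A1), so (A2) cannot be dropped from Theorem 3.4. ◆

## 5. Proofs

### 5.1 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma 5.1.** *For each $\delta\in(0,1]$ there is a $\rho\in(0,\delta/6)$ such that the sets $C(x)=\operatorname{cl}\operatorname{conv}V^{2\rho}(x)$, $x\in X$, have the following property: if $|w-x|\le\rho$ and $\operatorname{dist}(u,C(x))\le\rho$, then $u\in V^\delta(w)$.*

*Proof.* Each $\hat x\in X$ is the center of an open ball of radius at most $\delta/2$ on which $V$ takes values in $N_{\delta/2}(V(\hat x))$. By Lebesgue's covering lemma, we can choose $\rho<\delta/6$ so that each set $X\cap B(x,2\rho)$ lies in one of these balls. Since $V(\hat x)$ is convex, $\operatorname{dist}(u,V(\hat x))\le\delta/2+3\rho<\delta$. Also $|w-\hat x|<\delta$. ■

Throughout Section 5, a choice of $\delta\in(0,1]$ determines $\rho$ and $C$ as above, along with
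$$\tau=\rho/(4\kappa),\qquad\alpha=\rho\tau/6.$$
Elements of $V^\delta(w)$ and of $C(x)$ have norm at most $\kappa$. Every $\mathbf z\in S_\Phi$ satisfies
$$\mathbf z(t)-\mathbf z(0)\in t\,C(\mathbf z(0))\quad\text{for }t\le\tau.\tag{4}$$
Partition $X$ into $M$ nonempty Borel cells $A_i$ of diameter at most $\alpha$.

**Lemma 5.2.** *Let $Y$ and $Y'$ be $X$-valued with the same law $\mu$, and let $t\in[\tau/2,\tau]$. Suppose that $\operatorname{dist}(Y'-Y,tC(Y))\le\alpha$ outside an event of probability $p$. Then there is a finite nonnegative combination $m$ of occupation measures of $\delta$-cycles lying in $N_\delta(\operatorname{supp}\mu)$, of total mass at most 1, such that $\mu(A)\le m(N_\delta(A))+Mp$ for all Borel $A$.*

*Proof.* Choose $a_i\in A_i$, and put $q_{ij}=\mathbb P(Y\in A_i,\,Y'\in A_j)$. Call $(i,j)$ good if there is a $\delta$-segment of duration $t$ from $a_i$ to $a_j$. If $Y\in A_i$ and $Y'\in A_j$ outside the exceptional event, then $[a_i,a_j]\subset\bar B(Y,\rho)$, and $(a_j-a_i)/t$ is within $3\alpha/t\le\rho$ of $C(Y)$. So $(i,j)$ is good by Lemma 5.1. The bad pairs therefore have total weight at most $p$.

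Each row sum of $q$ equals the corresponding column sum. By the usual decomposition of a circulation, $q=\sum_\gamma\lambda_\gamma\mathbf 1_\gamma$, where $\lambda_\gamma>0$ and each $\gamma$ is a simple directed cycle (possibly a loop) with $|\gamma|\le M$ edges. We have $\sum_\gamma\lambda_\gamma|\gamma|=1$, and the cycles containing a bad pair contribute at most $Mp$ to this sum.

Each remaining $\gamma$ defines a $\delta$-cycle with occupation measure $m_\gamma$. Let $m=\sum\lambda_\gamma|\gamma|m_\gamma$, the sum being over these cycles, so that each segment of $\gamma$ receives mass $\lambda_\gamma$. A segment leaving $a_i$ stays within $\alpha+\kappa\tau<\delta$ of every point of $A_i$, and every cell used meets $\operatorname{supp}\mu$. Summing the identity $\mu(A_i)=\sum_{\gamma\ni i}\lambda_\gamma$ over the cells that meet $A$ proves the inequality. ■

*Proof of Theorem 3.1.* Let $k=\lfloor\tau/\varepsilon\rfloor$ and $t=k\varepsilon\in[\tau/2,\tau]$. Outside an event of probability $p_\varepsilon(\alpha)$, the first $k$ partial sums of $\varepsilon\mathbf U^\varepsilon$ have norm at most $\alpha$. In that case $|\mathbf X^\varepsilon_j-\mathbf X^\varepsilon_0|\le\kappa\tau+\alpha\le\rho$ for $j\le k$, so $\mathbf b^\varepsilon_j\in C(\mathbf X^\varepsilon_0)$. Now apply Lemma 5.2 to $(\mathbf X^\varepsilon_0,\mathbf X^\varepsilon_k)$. ■

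*Proof of Corollary 3.2.* (i) Suppose that $\mu^\varepsilon\to\mu$ along a sequence. Let $\delta\to0$ so slowly that Theorem 3.1 applies and $Mp_\varepsilon(\alpha)\to0$. The normalized measures $m$ then converge to $\mu$ in the Prokhorov metric. Each is the time 0 marginal of a shift-invariant law on paths, obtained by choosing a cycle and a uniform phase. These paths are uniformly bounded and $\kappa$-Lipschitz, so their laws have a weak limit point. It is shift-invariant, it has marginal $\mu$, and it is carried by $S_\Phi$ by the closure property.

(ii) Choose $\delta$ so that no $\delta$-cycle meets $N_\delta(E)$, and apply Theorem 3.1. ■

### 5.2 Proof of Theorem 3.4: Necessity

Clearly (b) implies (a). Assume (a). Then $\mu$ is semi-invariant by Corollary 3.2. Each closed ball around a point of $\operatorname{supp}\mu$ has $\mu^\varepsilon$-mass bounded away from 0 for small $\varepsilon$, so $I=0$ on $\operatorname{supp}\mu$. It remains to prove admissibility.

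Drop the superscript $\varepsilon$, put $\xi=\mathbf b_0+\mathbf U_1$, and let $\mathbb E_0$ denote conditional expectation given $\mathcal F_0$. By (1), for each $\lambda$ the variables $\mathbb E_0e^{\lambda|\xi|}$ are bounded uniformly in small $\varepsilon$.

For $\varphi\in C^1$, put $\Delta\varphi=(\varphi(\mathbf X_1)-\varphi(\mathbf X_0))/\varepsilon$. Then
$$|\Delta\varphi|\le|\xi|\max_X|\nabla\varphi|,\qquad|\Delta\varphi-\langle\nabla\varphi(\mathbf X_0),\xi\rangle|\le\omega(\varepsilon|\xi|)\,|\xi|,$$
where $\omega$ is a bounded modulus of continuity. Together with the exponential moments, these bounds make the $o(1)$ terms below uniform. If $\theta$, $s_-$, and $s_+$ are $\mathcal F_0$-measurable and $s_-\le\langle\theta,\mathbf b_0\rangle\le s_+$, then Jensen's inequality and (1) give
$$e^{s_-}\le\mathbb E_0e^{\langle\theta,\xi\rangle}\le e^{s_++\Gamma|\theta|^2/2}.\tag{5}$$

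*Proof of (A1).* Let $I-\varphi$ have a finite local minimum at $x$, with $\nabla\varphi(x)=\theta$. After subtracting a large multiple of $|\cdot-x|^2$ from $\varphi$, we may assume that $x$ is the unique minimizer on $X$. The probability measures proportional to $e^{\varphi/\varepsilon}\mu^\varepsilon$ then converge to the point mass at $x$. By stationarity,
$$\mathbb E\big[e^{\varphi(\mathbf X_0)/\varepsilon}\,(\mathbb E_0e^{\Delta\varphi}-1)\big]=0 .$$
The variable $\mathbb E_0e^{\Delta\varphi}$ is bounded, and equals $\mathbb E_0e^{\langle\nabla\varphi(\mathbf X_0),\xi\rangle}+o(1)$. Thus (5) and the upper semicontinuity of $V$ yield
$$\min_{v\in V(x)}\langle\theta,v\rangle\le0\le\max_{v\in V(x)}\langle\theta,v\rangle+\tfrac\Gamma2|\theta|^2 .$$
Since $V(x)$ is convex, (A1) follows. ■

Condition (A2) is the case $\psi(s)=-s^2$, $[s_0,s_1]=[-a,a]$ of the next lemma. We write $\lambda^-=\max\{-\lambda,0\}$.

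**Lemma 5.3.** *Let $I$ be the rate function of a $\Gamma$-sub-Gaussian stationary family. Let $f\in C^1(\mathbb R^n)$, $\psi\in C^1([s_0,s_1])$, and $E=X\cap\{s_0\le f\le s_1\}$. Suppose that $\psi\circ f-I$ has a finite maximum on $E$, and that its set $Z$ of maximizers lies in $\{s_0<f<s_1\}$. Then some $x\in Z$ and $v\in V(x)$ satisfy*
$$\langle\nabla f(x),v\rangle\le\tfrac\Gamma2\,\psi'(f(x))^-\,|\nabla f(x)|^2 .$$

*Proof.* Suppose not. The set $Z$ is compact. Choose a compact interval $T\subset(s_0,s_1)$ whose interior contains $f(Z)$, and define
$$G(s)=\int_{T\cap(-\infty,s]}e^{\psi(u)/\varepsilon}\,du.$$
By stationarity, $G(f(\mathbf X_1))-G(f(\mathbf X_0))$ has mean zero. We show that its mean is positive for small $\varepsilon$.

On $\{\mathbf X_0\in E\}$, write $s=f(\mathbf X_0)$, $\lambda=\psi'(s)$, and $\zeta=\langle\nabla f(\mathbf X_0),\xi\rangle$. The increment of $G\circ f$ equals $\varepsilon e^{\psi(s)/\varepsilon}R$, where
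$$R=\int_0^{\Delta f}e^{(\psi(s+\varepsilon t)-\psi(s))/\varepsilon}\,\mathbf 1_T(s+\varepsilon t)\,dt .$$
With $L=\max|\psi'|$ we have $|R|\le|\Delta f|e^{L|\Delta f|}$, so $\mathbb E_0R$ is uniformly bounded.

By compactness, there are $\eta>0$ and a neighborhood $O\subset E$ of $Z$, open in $X$, such that on $\{\mathbf X_0\in O\}$ and for small $\varepsilon$,
$$\langle\nabla f(\mathbf X_0),\mathbf b_0\rangle\ge\eta+\tfrac\Gamma2\lambda^-|\nabla f(\mathbf X_0)|^2,\qquad\mathbb E_0R=\mathbb E_0\int_0^\zeta e^{\lambda t}\,dt+o(1).$$
If $\lambda\ge0$, the last expectation is at least $\mathbb E_0\zeta\ge\eta$. If $\lambda<0$, then (5) gives $\mathbb E_0e^{\lambda\zeta}\le e^{\lambda\eta}$, so the expectation is at least $(1-e^{\lambda\eta})/|\lambda|\ge\eta e^{-L\eta}$.

Let $m^*$ be the maximum of $\psi\circ f-I$ on $E$. By the large deviations bounds, the event $\{\mathbf X_0\in O\}$ contributes at least $e^{(m^*-o(1))/\varepsilon}$ to the mean increment, while the contribution of $\{\mathbf X_0\in E\setminus O\}$ is exponentially smaller.

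On $\{\mathbf X_0\notin E\}$, the increment vanishes unless $|\xi|$ exceeds a fixed positive multiple of $1/\varepsilon$. This event has superexponentially small probability, and $G\le e^{O(1/\varepsilon)}$. Hence the mean increment is positive, a contradiction. ■

### 5.3 Proof of Theorem 3.4: Sufficiency

The plan is to build, for each $x$, an excursion from $x$ back to $x$ whose expected time near any point $w$ is at most about $e^{(I(x)-I(w))/\varepsilon}$. Superposing these excursions with weights $e^{-I(x)/\varepsilon}$ will give the required measure.

#### 5.3.1 Schemes and routes

A *$\delta$-scheme with step $\varepsilon$* is a finite Markov chain in which each state $s$ has a position $y(s)\in\mathbb R^n$. Several states may share a position. From each state $s$, the increment $\xi$ of the position, divided by $\varepsilon$, must satisfy
$$\mathbb E\xi\in V^\delta(y(s)),\qquad\mathbb Ee^{\langle\theta,\xi-\mathbb E\xi\rangle}\le e^{\Gamma|\theta|^2/2}\quad\text{for all }\theta.\tag{6}$$

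**Lemma 5.4.** *There is a constant $c_0$, depending only on $X$ and $V$, such that the following holds for small $\delta$ and all $\varepsilon$. Let $\nu$ be the law of the position under an invariant probability measure $\pi$ of a $\delta$-scheme. Then there is an irreducible aperiodic chain on a finite subset of $X$ that satisfies (6) with $c_0\delta$ in place of $\delta$, and whose stationary measure is obtained from $\nu$ by moving mass a distance at most $c_0\delta$.*

*Proof.* Discard the states with $\pi(s)=0$. Choose a ball $B(o,r_0)\subset X$, put $\lambda=2\delta/r_0<1$, and apply the map $y\mapsto o+(1-\lambda)(y-o)$ to all positions. The old positions lie in $N_\delta(X)$, so the new ones lie in the interior of $X$. Positions and drifts change by $O(\delta)$, and the constant $\Gamma$ improves to $(1-\lambda)^2\Gamma$.

Now perturb the positions slightly to make them distinct. Also replace the transition matrix $Q$ by $(1-q)Q+q\Pi$, where each row of $\Pi$ is $\pi$ and $q>0$ is small. The chain becomes irreducible and aperiodic, and $\pi$ remains invariant.

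For fixed $\varepsilon$, small enough perturbations preserve (6), with $c_0\delta$ in place of $\delta$. Indeed, the drift condition is open. The increments stay uniformly bounded, so the second condition is automatic for large $|\theta|$. For bounded $\theta$, the centered log moment generating functions vanish to first order at 0, and their Hessians converge uniformly as the perturbation vanishes. The slack in $\Gamma$ therefore absorbs the error. ■

A *route* from $y$ to $z$ is defined like a scheme, except that it has an initial state at position $y$ and a distinct terminal state at position $z$. The terminal state is reached at an almost surely finite time $T$, and (6) is not required there.

Given a function $J\colon\mathbb R^n\to[0,\infty]$, the *weight* of a route with successive positions $Y_k$ is $\mathbb E\sum_{k<T}e^{J(Y_k)/\varepsilon}$. For fixed $\delta$, let
$$D^J(y,z)=\limsup_{\varepsilon\to0}\ \varepsilon\log\inf\{\text{weights of routes from $y$ to $z$ with step $\varepsilon$}\}\in[0,\infty].$$

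**Lemma 5.5.** *The function $D=D^J$ satisfies:*

(D1) *$D(y,z)\le\max\{D(y,w),D(w,z)\}$ for all $y,w,z$.*

(D2) *$D(y,z)\le\sup_{[y,z]}J$ if there is a $\delta$-segment from $y$ to $z$.*

(D3) *$D(y,z)\le c+\max\{D(y',y),\ \sup_{\operatorname{conv}(\Omega\cup\{y'\})}J\}$ for each $\delta$-attempt as in Definition 3.5.*

*Proof.* Weights add under concatenation, which gives (D1). For (D2), traverse a segment of duration $t$ in $\lceil t/\varepsilon\rceil$ equal deterministic steps. The graph of $V^\delta$ is open, so (6) holds for small $\varepsilon$. By compactness, this is true simultaneously for all the segments from $\Omega$ to $y'$ in a given attempt.

For (D3), put $e=z-y-hv$. If $e=0$, use (D2). Otherwise fix a large integer $L$, and let
$$\bar k=\lceil h/\varepsilon\rceil,\qquad A=\big\lceil|e|\sqrt{L/\Gamma}\,/\varepsilon\big\rceil .$$
Let $S$ be a simple symmetric random walk from 0, and let $\tilde S$ be the same walk absorbed at $\pm A$. Consider the chain with states $(k,\tilde S_{kL})$, $0\le k\le\bar k$, and positions
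$$y+\frac k{\bar k}\,hv+\frac{\tilde S_{kL}}A\,e\ \in\ \Omega.$$
Its drift is $hv/(\bar k\varepsilon)$, which tends to $v$. By Hoeffding's lemma, its noise is sub-Gaussian with constant $L|e|^2/(A\varepsilon)^2\le\Gamma$. So (6) holds for small $\varepsilon$.

The state $(\bar k,A)$ has position $z$, and we make it terminal. From any other state $(\bar k,j)$, follow the segment to $y'$, then a nearly optimal route from $y'$ to $y$, and start again.

By symmetry, each round succeeds with probability
$$q=\tfrac12\mathbb P(|\tilde S_{\bar kL}|=A)\ge\mathbb P(S_{\bar kL}\ge A).$$
Cramér's theorem gives
$$\liminf_{\varepsilon\to0}\varepsilon\log q\ge-hL\,H\Big(\frac{|e|}{h\sqrt{\Gamma L}}\Big),$$
where $H(u)=u^2/2+O(u^4)$ is the rate function of the walk. The right side tends to $-c$ as $L\to\infty$. By Wald's identity, the weight of the route is $1/q$ times the expected weight of one round. A round consists of $O(1/\varepsilon)$ steps in $\operatorname{conv}(\Omega\cup\{y'\})$ and at most one route from $y'$ to $y$. This proves (D3). ■

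#### 5.3.2 Excursions under an admissible function

The following deterministic result is the core of the proof.

**Proposition 5.6.** *Let $I$ be admissible, let $\delta\in(0,1]$, and put $J(w)=\min_{\bar B(w,\delta)}I$. If $D\colon\mathbb R^n\times\mathbb R^n\to[0,\infty]$ satisfies (D1)–(D3), then $D(x,x)\le I(x)$ for all $x\in X$.*

*Proof.* Write $K_\ell=\{I\le\ell\}$. Fix $\bar\ell<\infty$; it is enough to treat $x\in K_{\bar\ell}$. Choose $h>0$ with
$$2\kappa h+\sqrt{2\Gamma h\bar\ell}\le\rho\tau,\tag{7}$$
and put $r=\rho h$.

*Step 1: Moving forward.* We use the weak decrease theorem (Clarke et al. (1998, Section 4.6)). It concerns a bounded upper semicontinuous map $V$ on $\mathbb R^n$ with nonempty compact convex values, and a lower semicontinuous function $I$. If $\min_{v\in V(x)}\langle\theta,v\rangle\le0$ for every $x$ and every proximal subgradient $\theta$ of $I$ at $x$, then from each $y$ with $I(y)<\infty$ there is a solution along which $I\le I(y)$.

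Extend $V$ to $\mathbb R^n$ by composing it with the projection on $X$. The theorem applies by (A1). For each $y\in K_{\bar\ell}$, choose such a solution $\mathbf z_y$, and put
$$y^+=\mathbf z_y(\tau),\qquad\Omega_y=\bar B(y,\rho\tau).$$
The arc $\mathbf z_y([0,\tau])$ joins $y$ to $y^+$ within $K_{I(y)}$. By (4) and Lemma 5.1, every $w\in\Omega_y$ is joined to $y^+$ by a $\delta$-segment of duration $\tau$. These segments lie in $\bar B(y,\rho)$, where $J\le I(y)$. Hence
$$D(w,y^+)\le I(y)\quad\text{for all }w\in\Omega_y.\tag{8}$$
Call $y$ *returning* if $D(y^+,y)\le I(y)$.

*Step 2: Moving backward.* We claim that for each $x\in K_{\bar\ell}$ there are $x^-\in X$ and $v\in C(x)$ with
$$I(x^-)+\frac{|x-x^--hv|^2}{2\Gamma h}\le I(x).\tag{9}$$
For $t\in(0,h]$, consider the Hopf–Lax value
$$\Psi(t)=\min_{y\in X,\ v\in C(x)}\Big\{I(y)+\frac{|x-y-tv|^2}{2\Gamma t}\Big\}.$$
It is locally Lipschitz in $t$, and the choice $y=x$ shows that $\Psi(t)\le I(x)+t\kappa^2/(2\Gamma)$. So a minimizer $(y,v)$ satisfies $|x-y|\le2\kappa t+\sqrt{2\Gamma t\bar\ell}\le\rho$, and hence $V(y)\subset C(x)$.

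Put $\theta=(x-y-tv)/(\Gamma t)$. Optimality in $y$ gives $\theta\in\partial I(y)$, and optimality in $v$ gives $\langle\theta,v\rangle=\max_{C(x)}\langle\theta,\cdot\rangle$. Therefore (A1) implies that $\langle\theta,v\rangle\ge-\frac\Gamma2|\theta|^2$.

Holding $(y,v)$ fixed and differentiating in $t$, we find that the upper right Dini derivative of $\Psi$ is at most $-\langle\theta,v\rangle-\frac\Gamma2|\theta|^2\le0$. Thus $\Psi$ is nonincreasing, and $\Psi(h)\le I(x)$. This proves (9). Fix one such $x^-$ for each $x$.

*Step 3: Local excursions.* We claim that for $x\in K_{\bar\ell}$,
$$x^-\text{ returning}\ \Longrightarrow\ D(w,z)\le I(x)\ \text{ for all }w,z\in\bar B(x,r).\tag{10}$$
Write $y=x^-$, and let $v$ be as in (9). For $z\in\bar B(x,r)$, put $v'=v+(z-x)/h$. Then $\operatorname{dist}(v',C(x))\le\rho$ and $z-y-hv'=x-y-hv$. By (7) and (9),
$$h|v'|+|z-y-hv'|\le\rho\tau .$$
In particular, $\bar B(x,r)\subset\Omega_y\subset\bar B(x,\rho)$. By Lemma 5.1 and Step 1, the data $(v',h,\tau,\Omega_y)$ form a $\delta$-attempt from $y$ to $z$ with fallback $y^+$. Its cost is at most $I(x)-I(y)$.

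If $y$ is returning, (D3) gives $D(y,z)\le I(x)$, while (8) and (D1) give $D(w,y)\le I(y)$. One more use of (D1) proves (10).

It remains to show that every point of $K_{\bar\ell}$ is returning. Suppose not, and let
$$\ell=\inf\{I(y):y\in K_{\bar\ell}\text{ is not returning}\}.$$
Since $I(x^-)\le I(x)$, the conclusion of (10) holds whenever $I(x)<\ell$.

*Step 4: Points at level $\ell$ are returning.* Let $I(y)=\ell$, and put $P=\{z:D(y^+,z)\le\ell\}$. By (D1), (D2), and (10), this set has two properties:

(P1) Let $x\in K_\ell$, $v\in V(x)$, $|u-v|<\delta$, and $t>0$. If $z\in P$, and both $z$ and $z+tu$ lie in $B(x,\delta)$, then $z+tu\in P$.

(P2) If $I(x)<\ell$, then $B(x,r)$ is contained in $P$ or is disjoint from it.

The interior $P^\circ$ has the same properties. We show that the boundary of $P$ does not meet $K_\ell$, by constructing a one-way cut through any point $x_0$ of the intersection.

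Let $\sigma=r/4$, $v_0\in V(x_0)$, and $0<t<\sigma/\kappa$. For every $u\in B(v_0,\delta)$,
$$x_0+\tfrac t2u\in P^\circ\qquad\text{and}\qquad x_0-\tfrac t2u\notin P.\tag{11}$$
For the first statement, apply (P1) to points of $P$ close to $x_0$; this shows that the open ball $x_0+\frac t2B(v_0,\delta)$ lies in $P$. If the second statement failed, (P1) would put a neighborhood of $x_0$ in $P$.

Let $\chi$ be a $C^\infty$ probability density that is positive exactly on $B(0,\sigma)$, and define
$$g(w)=\int\mathbf 1_{P^\circ}(w+e)\,\chi(e)\,de .$$
Let $x\in K_\ell$, $w\in B(x,\sigma)$, and $v\in V(x)$. By (P1), $\langle\nabla g(w),u\rangle\ge0$ for every $u\in B(v,\delta)$, so
$$\langle\nabla g(w),v\rangle\ge\delta\,|\nabla g(w)|.\tag{12}$$

Property (P1) also gives $\mathbf 1_{P^\circ}(\cdot+tv_0)\ge\mathbf 1_{P^\circ}$ on $B(x_0,\sigma)$. By (11), this inequality is strict on the ball $x_0-\frac t2B(v_0,\delta)$. Hence $g(x_0+tv_0)>g(x_0)$. By Sard's theorem, $g$ has a regular value $s$ strictly between these two numbers, so $s\in(0,1)$. Choose $x_1\in[x_0,x_0+tv_0]$ with $g(x_1)=s$, note that $|x_1-x_0|<\sigma$, and set
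$$f(x)=g(x+x_1-x_0)-s .$$

By (P2), $f$ takes only the values $-s$ and $1-s$ on $\{I<\ell\}$. Thus $I\ge\ell$ on $\{|f|\le a\}$ for small $a>0$. Since $f(x_0)=0$, it follows that $I(x_0)=\ell$. At each $x\in K_\ell$ with $f(x)=0$ we have $\nabla f(x)\ne0$, so (12) gives $\langle\nabla f(x),v\rangle>0$ for all $v\in V(x)$. So $f$ is a one-way cut, contradicting (A2).

Now the arc $\mathbf z_y([0,\tau])$ is connected and lies in $K_\ell$, so it avoids the boundary of $P$. Its endpoint $y^+$ is in the closure of $P$, since (D2) gives $y^++tv\in P$ for $v\in V(y^+)$ and small $t>0$. The whole arc therefore lies in $P$. In particular $y\in P$, so $y$ is returning.

*Step 5: Points just above level $\ell$ are returning.* By Step 4, the conclusion of (10) holds for every $x\in K_\ell$. By lower semicontinuity and compactness, $K_{\ell+\eta}\subset N_{r/2}(K_\ell)$ for some $\eta>0$.

Let $y\in K_{\bar\ell}$ with $\ell<I(y)\le\ell+\eta$. Divide the arc from $y$ to $y^+$ into finitely many pieces of diameter less than $r/2$. Each piece lies in a ball $B(x,r)$ with $x\in K_\ell$. Applying (10) to the pieces in reverse order, and then (D1), we obtain $D(y^+,y)\le\ell$.

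So every $y\in K_{\bar\ell}$ with $I(y)\le\ell+\eta$ is returning. This contradicts the definition of $\ell$. ■

#### 5.3.3 Construction of the family

Assume (c). Fix a small $\delta$ and a finite set $\Sigma\subset\{I<\infty\}$, and let $J$ be as in Proposition 5.6.

Let $x\in\Sigma$. By Lemma 5.5 and Proposition 5.6, for small $\varepsilon$ there is a route from $x$ to $x$ of weight at most $e^{(I(x)+\delta/2)/\varepsilon}$. Identifying its initial and terminal states yields a scheme, for which the expected numbers of visits before $T$ form an invariant measure. Let $\pi_x$ be this measure multiplied by $e^{-(I(x)+\delta)/\varepsilon}$. It gives mass at least $e^{-(I(x)+\delta)/\varepsilon}$ to position $x$, and
$$\int e^{J(y(s))/\varepsilon}\,d\pi_x(s)\le e^{-\delta/(2\varepsilon)}.$$

Next, let $\mathbf z$ be a stationary random solution with marginal $\mu$. By (4), Lemma 5.2 applies to $(\mathbf z(0),\mathbf z(\tau))$ with $p=0$. It gives a probability measure $m$ within Prokhorov distance $\delta$ of $\mu$. The cycles of $m$ lie in $N_\delta(\operatorname{supp}\mu)$, where $J=0$. Discretizing them as in the proof of (D2) gives a scheme with an invariant probability measure $\pi_*$ whose position law tends to $m$ as $\varepsilon\to0$.

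Take the disjoint union of all these schemes, and normalize the invariant measure $\pi_*+\sum_{x\in\Sigma}\pi_x$. For small $\varepsilon$, the resulting position law $\nu$ is within Prokhorov distance $2\delta$ of $\mu$, and
$$\int e^{J/\varepsilon}\,d\nu\le2,\qquad\nu(\{x\})\ge\tfrac12e^{-(I(x)+\delta)/\varepsilon}\quad\text{for }x\in\Sigma.\tag{13}$$
Lemma 5.4 turns this scheme into a chain on $X$ with stationary measure $\mu^\varepsilon$.

Finally, choose $\delta_j\downarrow0$ and increasing finite sets $\Sigma_j$ such that the points $(x,I(x))$, $x\in\bigcup_j\Sigma_j$, are dense in the graph of $I$ over $\{I<\infty\}$. Use the $j$th construction at step size $\varepsilon$, where $j=j(\varepsilon)\to\infty$ slowly enough that the estimates above hold. This defines a finite Markov $\Gamma$-sub-Gaussian family with $\mu^\varepsilon\to\mu$.

For closed $E$, the first part of (13) gives
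$$\mu^\varepsilon(E)\le2\exp\Big(-\frac1\varepsilon\inf\{I(x):\operatorname{dist}(x,E)\le(c_0+1)\delta_j\}\Big).$$
The infimum increases to $\inf_EI$, by lower semicontinuity and compactness. For open $O$, the second part of (13) gives $\liminf\varepsilon\log\mu^\varepsilon(O)\ge-I(x)$ for every $x\in O\cap\bigcup_j\Sigma_j$, and density gives the lower bound. Hence $\mu^\varepsilon$ has rate function $I$, and (b) holds. ■

### 5.4 Proof of Theorem 3.6

The compact set $S_\Phi$ carries a shift-invariant probability measure. Sampling the corresponding random solution at the times $k\varepsilon$ gives a stationary family with $\mathbf U\equiv0$, by (4) and Lemma 5.1. So admissible functions exist, by Sections 2.3 and 5.2.

Every admissible $I$ is the rate function of a finite Markov $\Gamma$-sub-Gaussian family. Indeed, by Step 1 of Proposition 5.6, the compact set of solutions that remain in $\{I=0\}$ is nonempty. It carries a shift-invariant probability measure, so Theorem 3.4 applies.

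Let $W$ be the function whose epigraph is the closure of the union of all admissible epigraphs. By separability, there are admissible $I_1,I_2,\dots$ whose epigraphs have a dense union in that of $W$. Then
$$\max(\varphi-W)=\sup_i\,\max(\varphi-I_i)\quad\text{for all }\varphi\in C(X).$$
Realize each $I_i$ by a finite Markov family. At time 0, choose $i$ uniformly from $\{1,\dots,j\}$, and then run the $i$th stationary chain. For fixed $j$, the left side of (3) converges to $\max_{i\le j}\max(\varphi-I_i)$. If $j=j(\varepsilon)\to\infty$ slowly enough, the bias vanishes and (3) holds with $I=W$ on a countable dense set of $\varphi$. So $W$ is the rate function of a $\Gamma$-sub-Gaussian stationary family. It is therefore admissible, and it is the smallest admissible function.

(i) We have just seen that every admissible function, and in particular $W$, is realized by a finite Markov family. For the bound, pass to a subsequence that attains the limit superior and has a rate function $I$. Then $I$ is admissible, so $I\ge W$.

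(ii) The function $d_\delta$ satisfies (D1)–(D3) with $J=0$, and hence with every $J\ge0$. Proposition 5.6 gives $d_\delta(x,x)\le W(x)$.

Conversely, let $\lambda>\lim_{\delta\to0}d_\delta(x,x)$. By Lemma 5.5 and the maximality of $d_\delta$, we have $D^0(x,x)\le d_\delta(x,x)<\lambda$. So for each $\delta$ and all small $\varepsilon$, some route from $x$ to $x$ has $\mathbb ET\le e^{\lambda/\varepsilon}$. The associated scheme has an invariant probability measure with mass at least $e^{-\lambda/\varepsilon}$ at position $x$.

Apply Lemma 5.4, and let $\delta\to0$ slowly. By (i), the resulting family forces $\min_{\bar B(x,\eta)}W\le\lambda$ for every $\eta>0$. Hence $W(x)\le\lambda$.

(iii) If $x\in CR$, then $d_\delta(x,x)=0$ for every $\delta$, so $W(x)=0$. If $x\notin CR$, take a family with rate function $W$. By Corollary 3.2(ii) and (2), it gives exponentially small mass to a neighborhood of $x$. The large deviations lower bound then implies that $W(x)>0$. ■

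### 5.5 Proofs of Propositions 3.7 and 3.8

*Proof of Proposition 3.7.* Discretize a $\delta$-cycle through $x$ as in the proof of (D2), and give its states the uniform distribution. As $\varepsilon\to0$, the position law converges to the occupation measure of the cycle, which gives positive mass to $B(x,\delta)$. So this ball has mass at least $r(\varepsilon)$ for small $\varepsilon$. Apply Lemma 5.4, and let $\delta\to0$ slowly. ■

*Proof of Proposition 3.8.* Extend $\beta$ to the left of $s$ by a constant. By compactness, the strict inequality in the hypothesis persists for $f(x)\in[s-\eta,t]$, for some $\eta>0$. Let $b=\int_s^t\beta$. Choose $\psi\in C^1([s-\eta,t])$ such that $\psi'\ge-\beta$, with equality on $[s,t]$, and such that
$$\psi(s)=0,\qquad\psi(s-\eta)=\psi(t)=-b .$$
Suppose that $f(x)=s$ and $W(x)<b$. Then the maximum of $\psi\circ f-W$ on $X\cap\{s-\eta\le f\le t\}$ exceeds $-b$, so it is not attained where $f\in\{s-\eta,t\}$. Since $(\psi')^-\le\beta$, Lemma 5.3 applied to $W$ contradicts the hypothesis. ■

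### 5.6 Proof of Theorem 4.1

(i) In a potential game, $\langle\nabla f(x),v\rangle=\Lambda(x)$ for all $v\in V(x)$; put $g=-f$. In a $C^1$ contractive game, $\frac d{dt}\Lambda\le-\Lambda$ almost everywhere along solutions (Hofbauer and Sandholm (2009)); put $g=\Lambda$. In both cases $g$ is nonincreasing along solutions, $g(\mathbf z(t))<g(\mathbf z(0))$ for $t>0$ if $\mathbf z(0)\notin NE$, and $g(NE)$ has empty interior.

We show that $CR\subset NE$, adapting the Lyapunov argument of Benaïm et al. (2005). Extend $g$ continuously to the affine hull of $X$, and let $x\in X\setminus NE$. By compactness of $S_\Phi$, there is a number $s\notin g(NE)$ with
$$\max\{g(\mathbf z(1)):\mathbf z\in S_\Phi,\ \mathbf z(0)=x\}<s<g(x).$$
Every solution that starts in $\{x\}\cup\{g\le s\}$ has $g<s$ at all times in $[1,2]$. By the closure property, the same is true for solutions of $\dot{\mathbf z}\in V^\delta(\mathbf z)$ when $\delta$ is small. By induction, any such solution starting at $x$ has $g<s$ at all times $t\ge1$. So $x$ lies on no $\delta$-cycle.

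By Theorem 3.6(iii), $W$ is bounded away from 0 on the compact set $X\setminus O$. The claim follows from Theorem 3.6(i).

(ii) Let $f(x)<t<f^*(x)$, and let $\beta_0$ denote the integrand in the statement. On $[f(x),t]$ it is positive and lower semicontinuous, so it is an increasing limit of continuous functions $\beta$ with $0<\beta<\beta_0$. Each of these satisfies the hypothesis of Proposition 3.8 with $\Gamma=2$. By monotone convergence, and letting $t\uparrow f^*(x)$,
$$W(x)\ge\int_{f(x)}^{f^*(x)}\beta_0(u)\,du .$$
This inequality is trivial when $f(x)=f^*(x)$. Theorem 3.6(i) completes the proof. ■
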